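# A BARRIER PROOF OF THE SAMPLE COMPLEXITY OF GATED Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the non-asymptotic sample complexity of gated Q-learning, the main theorem of *Gated Regularization for Offline Reinforcement Learning*. We keep the original data-dependent learning rates, output rule, accuracy range, and logarithmic factors. The proof compares the error with one shrinking deterministic barrier. To reach the barrier, some coordinate must cross a thin strip against its drift, and Markov's inequality shows that such a crossing is unlikely. The recursion is never unrolled, and no epochs, auxiliary iterates, or reduction to constant learning rates are needed. The argument also covers the last iterate and every positive value of the learning rate constant.

## 1 INTRODUCTION

Offline reinforcement learning methods often penalize deviations from the policy that collected the data. Anonymous (2026) scales this penalty in each state by a *gate* and establishes three results: an ordering of fixed points, almost sure convergence of the resulting Q-learning algorithm, and a finite-sample guarantee on a single Markovian trajectory. The last of these (Theorem 3.2 there) accounts for most of the technical work, and we treat it as the main theorem.

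Its proof follows Li et al. (2021). The error recursion is expanded into products of random matrices and bounded over successive time frames, first for a constant learning rate. The actual learning rate depends on the data, so one must then show that its occupancy estimate stops changing, locate its constant segments, and restart the analysis on the last complete segment. This leads to the following question:

*Can the guarantee be read off the one-step error recursion, directly for the learning rates that the algorithm uses?*

We show that it can. While all errors lie below a level $B$, the mean target of each update has error at most $\gamma B$. A coordinate whose error is close to $B$ is therefore pulled down whenever it is visited. It suffices to add up this pull during the coordinate's final approach to $B$.

**Related Literature.** Chen et al. (2026) survey the non-asymptotic theory of reinforcement learning. Tsitsiklis (1994) proves almost sure convergence of asynchronous Q-learning, and Regehr & Ayoub (2021) give an elementary account.

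**Finite-Sample Analysis.** Wainwright (2019) compares synchronous Q-learning with auxiliary recursions driven by the noise at the fixed point. We use the same noise, as do Li et al. (2021). Qu & Wierman (2020) treat asynchronous updates with deterministic learning rates and obtain a weaker bound. They remove random weights through a supremum over starting times, which is related to our use of time windows. Li et al. (2024) sharpen the horizon dependence for classical Q-learning with a tuned constant learning rate.

**Envelopes and Elementary Proofs.** Two recent works are closest in method. Chandak (2026) combines averaged noise and auxiliary iterates with a decomposition at the first failure of a bound, for martingale noise and deterministic learning rates. Peng (2026) uses induction to compare constant-rate Q-learning with two fixed envelopes, and treats the initial error by a reverse-time particle argument. This yields a sharper rate for that algorithm. Neither result covers the schedule considered here.

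**Origin of the Tools.** Summing increments since the last visit below a level is the classical treatment of the queueing recursion of Lindley (1952). With a moving boundary, it is known in the study of random graph processes as the critical interval method (see Bohman et al., 2015). Our bound on visitation counts is of a known type (Chung et al., 2012; Paulin, 2015). We derive it by inserting a solution of the Poisson equation into the martingale of Donsker & Varadhan (1975); see also Cerf (2022). Chandak et al. (2022) use the Poisson equation for Q-learning in an additive decomposition. We claim none of these tools as new.

**Contribution.** We combine these tools into a direct proof.

- We reduce the error analysis to one deterministic inequality on sums over time windows (Lemma 3.1).
- We prove the required visitation bound from the definition of the mixing time and its standard geometric decay (Lemma 3.2).
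- We obtain the full sample complexity theorem, together with a guarantee for all late iterates (Theorem 3.2).

For completeness, we also prove the other two theorems of Anonymous (2026), keeping their numbering.

**Notation.** Let $\mathcal X=\mathcal S\times\mathcal A$ be the finite state-action space and $d=|\mathcal X|$. We write $\Delta(\mathcal A)$ for the probability simplex, $Q_s=Q(s,\cdot)$, and $\|\cdot\|$ for the $\ell_\infty$-norm. The symbol $\sigma$ always denotes a sign in $\{-1,+1\}$.

**Structure.** Section 2 sets up the problem. Section 3 states the results on gated Q-learning, Section 4 compares the proofs, and Section 5 concludes. Appendix A lists the textbook facts we use, and Appendix B contains all proofs.

## 2 PROBLEM SETUP AND FIXED POINTS

Fix a Markov decision process with kernel $P$, reward $r:\mathcal X\to[0,1]$, discount factor $\gamma\in(0,1)$, and behavioral policy $\pi^b$. Write $(PV)(x)=\sum_{s'}P(s'|x)V(s')$.

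### 2.1 Gated Bellman Operator

Let $\beta>0$, and let $\mathcal R:\Delta(\mathcal A)^2\to[0,\infty]$ vanish on the diagonal. Nonnegativity of $\mathcal R$ is also used in the original proofs. Of the gate $\Phi$, we need only that it takes values in $[0,1]$.

**Definition 2.1 (Gated Bellman Operator).** *With the convention $0\cdot\infty=0$, set*

$$(MQ)(s)=\sup_{p\in\Delta(\mathcal A)}\big\{\langle p,Q_s\rangle-\beta\Phi(\pi^b_s)\mathcal R(p,\pi^b_s)\big\},\qquad \mathcal T_\Phi V=M(r+\gamma PV).$$

**Proposition 2.1.** *For all $Q$, $Q'$, and $s$,*

$$\min_aQ(s,a)\le (MQ)(s)\le\max_aQ(s,a),\qquad \|MQ-MQ'\|\le\|Q-Q'\|.\tag{1}$$

*The equation $Q=r+\gamma PMQ$ has a unique solution $Q^\Phi$, and $V^\Phi=MQ^\Phi$ is the unique fixed point of $\mathcal T_\Phi$. Both have entries in $[0,\frac1{1-\gamma}]$.*

### 2.2 Bounds on Fixed Points

Replacing $\Phi$ by the constant $1$ gives the regularized operator $\mathcal T_{\mathcal R}$, with fixed point $V^{\mathcal R}$. Replacing it by $0$ gives the classical operator $\mathcal T$, with fixed point $V^\star$.

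**Theorem 2.1 (Ordering of Fixed Points).** *Entrywise, $V^{\mathcal R}\le V^\Phi\le V^\star$.*

## 3 GATED Q-LEARNING

The data is a trajectory $x_k=(s_k,a_k)$ generated by $\pi^b$ from an arbitrary start. Let $\mathcal F_k$ be the history up to and including $x_k$. We assume that the transition matrix $P_b$ of this chain is irreducible and aperiodic. Let $\eta$ be its stationary distribution, $\eta_{\min}=\min_x\eta(x)$, and

$$\tau=k_{\rm mix}=\min\Big\{k\ge1:\max_y \mathrm d_{\rm TV}\big(P_b^k(y,\cdot),\eta\big)\le\tfrac14\Big\}.$$

**Definition 3.1 (Gated Q-learning).** *Given $\mathcal F_k$-measurable learning rates $\alpha_k\in[0,1]$, put $\lambda_k(x)=\alpha_k\mathbf 1\{x_k=x\}$. Starting from $\hat Q_0=0$, let*

$$\hat Q_{k+1}(x)=(1-\lambda_k(x))\hat Q_k(x)+\lambda_k(x)\big(r(x_k)+\gamma(M\hat Q_k)(s_{k+1})\big).\tag{2}$$

**Theorem 3.1 (Convergence).** *Suppose that the Robbins–Monro conditions $\sum_k\lambda_k(x)=\infty$ and $\sum_k\lambda_k(x)^2<\infty$ hold almost surely for every $x$. Then $\hat Q_k\to Q^\Phi$ almost surely.*

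The finite-sample result concerns the schedule of Li et al. (2021). Let $\vartheta_k(x)$ count the visits to $x$ before time $k$, and put $\mu_k=\min_x\vartheta_k(x)/k$. For a constant $c_\alpha>0$, set $\alpha_0=\alpha_1=1$ and

$$\alpha_k=\min\left\{1,\;c_\alpha\exp\left\lfloor\log\frac{\log k}{\hat\eta_k(1-\gamma)\gamma^2k}\right\rfloor\right\},\qquad
\hat\eta_k=\begin{cases}1/d&\text{if }\mu_k=0,\\ \hat\eta_{k-1}&\text{if }\frac13<\mu_k/\hat\eta_{k-1}<3,\\ \mu_k&\text{otherwise,}\end{cases}\tag{3}$$

with $\hat\eta_0=1/d$. The output $\tilde Q_K$ is $\hat Q_k$ for the largest $k\le K$ with $\alpha_{k+1}\ne\alpha_k$, or zero if there is no such $k$.

**Theorem 3.2 (Non-Asymptotic Sample Complexity).** *Fix any $c_\alpha>0$, and let $J=\lceil e^{600/c_\alpha}\rceil$ and $C=(1+c_\alpha)(2400J)^2$. The schedule (3) satisfies the Robbins–Monro conditions almost surely. Moreover, let $\delta\in(0,1)$, $\varepsilon\in(0,\frac1{1-\gamma}]$, $K\ge24$, and*

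$$K\ge\frac C{\eta_{\min}}\max\left\{\frac1{(1-\gamma)^5\varepsilon^2},\frac{k_{\rm mix}}{(1-\gamma)\gamma^2}\right\}\log\left(\frac{dK}\delta\right)\log K.\tag{4}$$

*Then, with probability at least $1-\delta$,*

$$\|\tilde Q_K-Q^\Phi\|\le\varepsilon\qquad\text{and}\qquad\max_{K/1200\le k\le K}\|\hat Q_k-Q^\Phi\|\le\varepsilon.$$

The constant is universal in the same sense as the original one: it depends only on the numerical constant $c_\alpha$. The original proof requires $c_\alpha\ge324e$ and gives $C$ proportional to $c_\alpha$. In that range $J=2$, so our $C$ is also of order $c_\alpha$.

All results hold verbatim for the process restricted to the support of $\pi^b$. In that case, $\mathcal X$ consists of the reachable supported pairs, and the supremum defining $M$ runs over distributions on the supported actions.

**Error Recursion.** Define

$$\Delta_k=\hat Q_k-Q^\Phi,\qquad \xi_k=\gamma\big(V^\Phi(s_{k+1})-(PV^\Phi)(x_k)\big).$$

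Given $\mathcal F_k$, the noise $\xi_k$ has mean zero and lies in an interval of length $\frac{\gamma}{1-\gamma}$. By (1), the update preserves the box $[0,\frac1{1-\gamma}]^d$, so $\|\Delta_k\|\le\frac1{1-\gamma}$. The target in (2) equals $Q^\Phi(x_k)+\gamma(M\hat Q_k-MQ^\Phi)(s_{k+1})+\xi_k$. Hence, for each $x$ and $\sigma$,

$$\sigma\Delta_{k+1}(x)\le(1-\lambda_k(x))\,\sigma\Delta_k(x)+\lambda_k(x)\big(\gamma\|\Delta_k\|+\sigma\xi_k\big).\tag{5}$$

We use nothing else about the iterates. Theorem 3.2 rests on the following two lemmas, the first of which is deterministic.

**Lemma 3.1 (Barrier).** *Let $h=\frac{1-\gamma}3$, let $B_{k_0}\ge\dots\ge B_K>0$, and put $\rho_k=1-B_{k+1}/B_k$. Consider a trajectory on which $\|\Delta_{k_0}\|\le(1-h)B_{k_0}$ and*

$$\underbrace{\sum_{k=m}^{n-1}\lambda_k(x)\Big(\frac{\sigma\xi_k}{B_k}-h\Big)}_{\text{noise sum}}+\underbrace{\sum_{k=m}^{n-1}\big(\rho_k-h\lambda_k(x)\big)}_{\text{shrinkage sum}}<h\tag{6}$$

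*for all $x$, $\sigma$, and $k_0\le m<n\le K$. Then $\|\Delta_k\|<B_k$ for all $k_0\le k\le K$.*

In words, a coordinate in the strip between $(1-h)B_k$ and $B_k$ is pulled down by at least $2h\lambda_k(x)$, in units of $B_k$. Half of this pull offsets the noise, and the other half offsets the shrinking of the barrier.

**Lemma 3.2 (Visitation Counts).** *Let $L\ge\log3$. With probability at least $1-2dK^2e^{-L}$, the following holds for all $x$ and $0\le m<n\le K$. The count $N=\sum_{k=m}^{n-1}\mathbf 1\{x_k=x\}$ and its stationary mean $\bar N=(n-m)\eta(x)$ satisfy*

$$N\le3\bar N+12\tau L\qquad\text{and}\qquad \bar N\le3N+12\tau L.\tag{7}$$

## 4 COMPARISON OF PROOFS

The only earlier proofs we know for the schedule (3) are that of Li et al. (2021) and its adaptation by Anonymous (2026). The table uses the numbering of the latter.

| Task | Earlier proof | This proof |
|---|---|---|
| Noise | Concentration for sums weighted by random matrix products (Lemma A.1) | Hoeffding's lemma and Markov's inequality |
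| Initial error and its propagation | A comparison sequence and induction over frames (Lemmas A.2–A.4) | One crossing argument |
| Visitation counts | An imported concentration theorem for Markov chains | One telescoping sum and Markov's inequality |
| Learning rates | Two constant-rate theorems (A.2, A.3), stabilization of $\hat\eta_k$, segment lengths, and a restart | The bound $\alpha_k\asymp 1/k$ on one interval |

The saving comes from not unrolling (5). Unrolling multiplies $\xi_k$ by $\prod_{k<j<n}(1-\lambda_j(x))$, which depends on the future of the trajectory. For a constant learning rate, indexing by visits makes these weights deterministic, as in Peng (2026). Under (3) they remain random, and an averaged noise sequence of the kind used by Wainwright (2019) or Chandak (2026) would carry the same weights. In (6), the coefficient of $\xi_k$ is known at time $k$, so data-dependent learning rates cause no extra difficulty.

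## 5 LIMITATIONS & CONCLUSION

**Limitations.** We do not improve the rate in (4). For classical Q-learning with other learning rates, the exponent $5$ can be lowered to $4$ (Li et al., 2024; Peng, 2026). Our constants are not optimized, and $C$ grows exponentially in $1/c_\alpha$ as $c_\alpha\to0$.

**Conclusion.** The sample complexity of gated Q-learning follows from one crossing argument and one union bound. The gate enters only through (1), so the proof applies equally to classical and ungated regularized Q-learning.

**Outlook.** A coordinate-dependent barrier might combine the variance-sensitive envelopes of Peng (2026) with learning rates that adapt during training.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A AUXILIARY RESULTS

The finite-sample bound uses Facts A.1 and A.2. Fact A.3 is needed only for the asymptotic statements.

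**Fact A.1** (Hoeffding, 1963). *If $U$ has mean zero and lies in an interval of length $w$, then $\mathbb Ee^U\le e^{w^2/8}$.*

**Fact A.2** (Levin & Peres, 2017, Section 4.5). *For all $y$ and $j\ge0$, we have $\mathrm d_{\rm TV}(P_b^j(y,\cdot),\eta)\le2^{-\lfloor j/\tau\rfloor}$.*

**Fact A.3** (Levin & Peres, 2017; Williams, 1991). *(a) Almost surely, $\vartheta_k(x)/k\to\eta(x)$ for every $x$. (b) A martingale with bounded increments converges almost surely on the event that the conditional variances of its increments have a finite sum.*

## B PROOFS

### B.1 Proofs of Section 2

These arguments are standard and agree in substance with the original ones.

*Proof of Proposition 2.1.* Choosing $p=\pi^b_s$ gives the lower bound in (1), and dropping the penalty gives the upper bound. A finite-valued supremum of $1$-Lipschitz functions is $1$-Lipschitz, which completes (1). Thus $Q\mapsto r+\gamma PMQ$ is a $\gamma$-contraction that preserves $[0,\frac1{1-\gamma}]^d$, so its unique fixed point lies in that box. The map $\mathcal T_\Phi$ is also a $\gamma$-contraction, and it fixes $MQ^\Phi$. □

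*Proof of Theorem 2.1.* The three operators are monotone contractions, and $\mathcal T_{\mathcal R}V\le\mathcal T_\Phi V\le\mathcal TV$ for every $V$. Iterate them from a common starting point and pass to the limit. □

### B.2 Proofs of Section 3

When $x$ is fixed, we abbreviate $\lambda_k=\lambda_k(x)$.

*Proof of Lemma 3.1.* Suppose the conclusion fails. Let $n>k_0$ be the first time with $\|\Delta_n\|\ge B_n$, and choose $x,\sigma$ with $\sigma\Delta_n(x)\ge B_n$. Put $u_k=\min\{1,\sigma\Delta_k(x)/B_k\}$. For $k_0\le k<n$ we have $\|\Delta_k\|<B_k$, so (5) gives

$$u_{k+1}-\rho_k\le(1-\rho_k)u_{k+1}\le\frac{\sigma\Delta_{k+1}(x)}{B_k}\le(1-\lambda_k)u_k+\lambda_k\Big(\gamma+\frac{\sigma\xi_k}{B_k}\Big).$$

Since $\gamma=1-3h$, the shifted sequence $y_k=u_k-(1-h)$ satisfies

$$y_{k+1}\le(1-\lambda_k)y_k+\rho_k+\lambda_k\Big(\frac{\sigma\xi_k}{B_k}-2h\Big),\qquad y_{k_0}\le0,\qquad y_n=h.$$

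Let $m$ be the last index before $n$ with $y_m\le0$. The term $(1-\lambda_k)y_k$ is at most $0$ for $k=m$, and at most $y_k$ for $m<k<n$. Summing over $m\le k<n$ shows that $h=y_n$ is at most the left side of (6), a contradiction. □

Both probabilistic estimates below come from the following observation.

**Window Bound.** Suppose that $Z_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[e^{Z_k}\mid\mathcal F_k]\le1$ for all $k$. By the tower property, $\mathbb E\exp\sum_{k=m}^{n-1}Z_k\le1$ for fixed $m<n$. Markov's inequality and a union bound then give

$$\mathbb P\Big(\sum_{k=m}^{n-1}Z_k\le L\ \text{ for all }0\le m<n\le K\Big)\ge1-K^2e^{-L}.\tag{8}$$

*Proof of Lemma 3.2.* Fix $x$ and $\sigma$, and define

$$f(y)=4\tau+\sigma\sum_{j\ge0}\big(P_b^j(y,x)-\eta(x)\big).$$

By Fact A.2, the series converges absolutely and $2\tau\le f\le6\tau$. Telescoping gives $(f-P_bf)(y)=\sigma(\mathbf 1\{y=x\}-\eta(x))$.

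The variables $Z_k=\log\frac{f(x_{k+1})}{(P_bf)(x_k)}$ satisfy $\mathbb E[e^{Z_k}\mid\mathcal F_k]=1$. On the event in (8), the inequality $\log t\ge1-1/t$ yields

$$L\ge\log\frac{f(x_n)}{f(x_m)}+\sum_{k=m}^{n-1}\log\frac{f(x_k)}{(P_bf)(x_k)}\ge-\log3+\sum_{k=m}^{n-1}\frac{\sigma(\mathbf 1\{x_k=x\}-\eta(x))}{f(x_k)}.$$

For $\sigma=+1$, this implies $\frac N{6\tau}-\frac{\bar N}{2\tau}\le2L$. For $\sigma=-1$, it implies $\frac{\bar N}{6\tau}-\frac N{2\tau}\le2L$. These are the inequalities (7), and a union bound over the $2d$ choices of $(x,\sigma)$ finishes the proof. □

*Proof of Theorem 3.2.* Let $h=\frac{1-\gamma}3$ and

$$L=3\log\frac{dK}\delta,\qquad A=\frac{c_\alpha\log K}{\eta_{\min}(1-\gamma)\gamma^2},\qquad G=\max\Big\{\tau,\frac{\gamma^2}{(1-\gamma)^4\varepsilon^2}\Big\}.$$

We will apply Lemma 3.1 on $[k_0,K]$ to the barrier

$$B_k=\varepsilon\max\{1,(k_1/k)^\nu\},\qquad k_0=\Big\lfloor\frac K{1200J}\Big\rfloor,\quad k_1=Jk_0,\quad\nu=\frac{c_\alpha\log K}{600}.$$

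Condition (4) is used only through the four inequalities

$$k_0\ge\sqrt K,\qquad k_0\ge\frac{24\tau L}{\eta_{\min}},\qquad\frac{18A}{k_0}\le\frac1{3GL},\qquad\varepsilon K\ge\frac2{1-\gamma}.\tag{9}$$

To check them, note that (4) implies $K\ge C\ge(2400J)^2$, so $k_0\ge K/(2400J)\ge\sqrt K$. Next, (4) can be written as $K\ge\frac C{3c_\alpha}AGL$, so $k_0\ge800(A+A/c_\alpha)GL$. Since $A/c_\alpha\ge1/\eta_{\min}$, this gives the second and third inequalities. The fourth follows from $K\ge C/((1-\gamma)\varepsilon)^2$ and $(1-\gamma)\varepsilon\le1$.

**Step 1: The good event.** Fix $x$, $\sigma$, and $k\ge k_0$. Given $\mathcal F_k$, the variable $U_k=\frac{2L}h\cdot\frac{\lambda_k\sigma\xi_k}{B_k}$ has mean zero. Because $B_k\ge\varepsilon$, it lies in an interval of length at most $6L\sqrt G\,\lambda_k$. By Fact A.1, we may apply (8) to $Z_k=U_k-6GL^2\lambda_k^2$, with $Z_k=0$ for $k<k_0$. On the resulting event,

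$$\sum_{k=m}^{n-1}\lambda_k\Big(\frac{\sigma\xi_k}{B_k}-3GL\lambda_k\,h\Big)\le\frac h2\qquad\text{for all }k_0\le m<n\le K.\tag{10}$$

Hence (7) and (10) hold for all $x$ and $\sigma$, except with probability at most $4dK^2e^{-L}\le4\delta/K\le\delta$. In Steps 2–4, we fix a trajectory on which they hold.

**Step 2: The size of the learning rate.** Let $k_0\le k\le K$. By (9), $12\tau L\le\eta_{\min}k/2$. Applying (7) to the window $[0,k)$ therefore gives $\eta_{\min}/6\le\mu_k\le4\eta_{\min}$. (These bounds also hold if $\vartheta_k$ is taken to count the visit at time $k$.)

Whenever $\mu_k>0$, the definition (3) places $\hat\eta_k$ within a factor $3$ of $\mu_k$. Thus $\eta_{\min}/18\le\hat\eta_k\le12\eta_{\min}$. Moreover, $\frac12\log K\le\log k\le\log K$, and the floor in (3) loses at most a factor $e$. Since $24e<66$, we obtain

$$\frac A{66k}\le\alpha_k\le\frac{18A}k\le\frac1{3GL}.\tag{11}$$

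The last inequality comes from (9). It also shows that the truncation at $1$ in (3) is inactive.

**Step 3: The barrier is never reached.** Initially, $B_{k_0}=\varepsilon J^\nu\ge\varepsilon K\ge\frac2{1-\gamma}$, so $\|\Delta_{k_0}\|\le\frac1{1-\gamma}\le(1-h)B_{k_0}$.

By (11), $3GL\lambda_k\le1$. Hence (10) bounds the noise sum in (6) by $h/2$.

For the shrinkage sum, note that

$$\rho_k\le\log\frac{B_k}{B_{k+1}}\le\frac\nu k\le\frac{hA\,\eta(x)}{198k},$$

because $hA\eta_{\min}/198=c_\alpha\log K/(594\gamma^2)$. Together with the lower bound in (11), this gives

$$\sum_{k=m}^{n-1}(\rho_k-h\lambda_k)\le\frac{hA}{198}\sum_{k=m}^{n-1}\frac{\eta(x)-3\cdot\mathbf 1\{x_k=x\}}k\le\frac{hA}{198}\cdot\frac{12\tau L}m\le\frac h3.$$

The middle inequality is summation by parts: by (7), every partial sum of the numerators starting at $m$ is at most $12\tau L$, and the weights $1/k$ are positive and decreasing. The last inequality follows from $m\ge k_0$, $\tau\le G$, and (9).

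Thus (6) holds, and Lemma 3.1 gives $\|\Delta_k\|<B_k=\varepsilon$ for all $k_1\le k\le K$. Since $k_1\le K/1200$, this proves the claim about the iterates.

**Step 4: The output.** By (11),

$$\alpha_{k_1}\ge\frac{1200A}{66K}>\frac{18A}K\ge\alpha_K.$$

The learning rate therefore changes between $k_1$ and $K$. So $\tilde Q_K=\hat Q_k$ for some $k\in[k_1,K]$, and $\|\tilde Q_K-Q^\Phi\|\le\varepsilon$.

**Step 5: The Robbins–Monro conditions.** By Fact A.3(a), almost surely $\mu_k\to\eta_{\min}$, and hence $\alpha_k=\Theta(\log k/k)$. This gives $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. The time of the $j$-th visit to $x$ is asymptotic to $j/\eta(x)$, so also $\sum_k\lambda_k(x)=\infty$ for every $x$. □

*Proof of Theorem 3.1.* By Fact A.3(b), almost surely $\sum_k\lambda_k(x)\xi_k$ converges for every $x$. Fix a trajectory on which this and the Robbins–Monro conditions hold, and let $D=\limsup_k\|\Delta_k\|\le\frac1{1-\gamma}$.

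Given $\kappa>0$, $x$, and $\sigma$, put $y_k=\sigma\Delta_k(x)-\gamma D-2\kappa$. For all large $k$, (5) gives

$$y_{k+1}\le(1-\lambda_k)y_k+\lambda_k(\sigma\xi_k-\kappa).$$

If $y_k$ were eventually positive, summing would force $y_k\to-\infty$, which is impossible. So the last index $m(n)<n$ with $y_{m(n)}\le0$ exists for large $n$ and tends to infinity. Summing from that index, as in Lemma 3.1, gives

$$y_n\le\sum_{k=m(n)}^{n-1}\sigma\lambda_k\xi_k\longrightarrow0.$$

Maximizing over $x$ and $\sigma$ yields $D\le\gamma D+2\kappa$. Since $\kappa$ was arbitrary, $D=0$. □
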